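# The optimal rate for testing stochastic domination between two slowly mixing time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ values of a stationary sequence with continuous marginal, and $n$ values of an independent copy transformed by an unknown nondecreasing function $f\ge \mathrm{Id}$. The law of the sequence is unknown. It satisfies a coupling condition with rate $k^{-a}$, which is implied by $\beta$-mixing at that rate. We prove that the smallest Mann–Whitney effect that can be detected uniformly is of order $n^{-1/2}$ if $a>1/3$, and of order $n^{-2a/(1+a)}$ if $a<1/3$. For $a=1/3$ the rate $n^{-1/2}$ is impossible, and we find the rate up to logarithmic factors. The upper bounds are attained by rank tests, whereas for $a<1$ the one-sided Mann–Whitney test needs an effect of order at least $n^{-a/(1+a)}$. We also treat the estimation of a strictly increasing $f$, and intermittent maps, for which the transition occurs at $\gamma=3/4$.

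## 1. Introduction and main result

Consider a strictly stationary real sequence $(X_i)_{i\in\mathbb Z}$ with continuous marginal distribution function $F$, and an independent copy $(X'_i)_{i\in\mathbb Z}$. Call a function $f$ *admissible* if it is nondecreasing and $f(x)\ge x$ for all $x$. We observe
$$X_1,\dots,X_n\qquad\text{and}\qquad Y_1=f(X_1'),\dots,Y_n=f(X_n'),$$
where $f$ is admissible, and we want to test $H_0:f=\mathrm{Id}$. Neither $f$ nor the law of the sequence is known. This is the time series version of the treatment model studied by Doksum [9].

If $G$ is the distribution function of $Y_0$, then $G\le F$. The size of the stochastic domination is measured by
$$\pi=\mathbb P(X_0<Y_0)=\frac12+\int (F-G)\,dF .$$

The usual test is based on the Mann–Whitney statistic $U_n=n^{-2}\sum_{i,j\le n}\mathbf 1_{X_i<Y_j}$. Extending Serfling [15], Dedecker and Saulière [7] proved that $\sqrt n(U_n-\pi)$ is asymptotically normal for ergodic sequences with summable $\alpha$-dependence coefficients. They also showed that a sample of size $n$ whose coefficients are of order $k^{-a}$, $a<1$, can contribute to $U_n$ a stable term of order $n^{-a/(1+a)}$.

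We ask whether this slower rate belongs to the testing problem or only to the statistic. For two vectors indexed by the same finite set, write
$$\operatorname{sep}(x,x^*)=\sup_{t\in\mathbb R}\sum_i|\mathbf 1_{x_i\le t}-\mathbf 1_{x_i^*\le t}| ,$$
and let $\mathcal F_t=\sigma(X_i,\ i\le t)$.

**Definition 1.1.** A stationary sequence with continuous marginal belongs to $\mathcal C(a,B)$ if, for every $k\ge1$, the vector $V=(X_i)_{k\le i\le 5k^2}$ has a copy $V^*$, on an enlarged space, which is independent of $\mathcal F_0$ and satisfies
$$\mathbb P\big(\operatorname{sep}(V,V^*)>\sqrt k\big)\le Bk^{-a}.$$

By Berbee's lemma [2], a random vector has a copy independent of a given $\sigma$-field, which differs from it with probability equal to their $\beta$-mixing coefficient. Hence $\mathcal C(a,B)$ contains all sequences with continuous marginal and $\beta(k)\le Bk^{-a}$. The tolerance $\sqrt k$ lets in non-mixing sequences too (Subsection 5.2).

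**Definition 1.2.** Fix $\delta\in(0,1/3)$. The separation rate $\rho_n(a,B)$ is the infimum of the $\rho>0$ for which some test has the following two properties, for every sequence in $\mathcal C(a,B)$:

- it rejects with probability at most $\delta$ under $H_0$;
- it rejects with probability at least $1-\delta$ for every admissible $f$ such that $\pi\ge 1/2+\rho$.

**Theorem 1.1.** *Let $a>0$ and $B\ge4$. There are positive constants $c,C$, depending only on $(a,B,\delta)$, such that for all large $n$:*

1. *if $a>1/3$, then $c\,n^{-1/2}\le\rho_n(a,B)\le C\,n^{-1/2}$;*
2. *if $a<1/3$, then $c\,n^{-2a/(1+a)}\le\rho_n(a,B)\le C\,n^{-2a/(1+a)}$;*
3. *if $a=1/3$, then $c\,n^{-1/2}\sqrt{\log n}\le\rho_n(a,B)\le C\,n^{-1/2}\log n\,(\log\log n)^2$.*

So the rate of the independent case is attainable if and only if $a>1/3$, which is well inside the long-range dependent region. Below that threshold the optimal rate is the square of $n^{-a/(1+a)}$. The theorem follows from Propositions 2.1 and 3.1.

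Earlier work on long-range dependent samples mostly describes the limits of classical statistics, or calibrates them. See Dehling, Rooch and Wendler [8] for two-sample U-statistics, Dedecker, Dehling and Taqqu [5] for the empirical process of intermittent maps, and Bai, Taqqu and Zhang [1] for self-normalized block sampling. Under $\beta(k)=O(k^{-a})$, $a<1$, the bounds of Deb and Mukherjee [4] for empirical means over small classes of functions are again of order $n^{-a/(1+a)}$. Lovas and Tukora [12] study the median of means under polynomial mixing. These last two works concern features of one marginal law, and $F$ itself cannot be estimated faster than $n^{-a/(1+a)}$ (Remark 3.1). Theorem 1.1 shows that two series can be compared more precisely than either marginal can be estimated.

**Remark 1.1.** Here is a heuristic for the exponent. An interval of probability $q^{-a}$ may be visited only during sojourns of length $q$. The sample then contains about $N=nq^{-1-a}$ such sojourns. A relative displacement $N^{-1/2}$ inside this interval is undetectable, and changes $\pi$ by $q^{-2a}N^{-1/2}=(q^{1-3a}/n)^{1/2}$. The main task is to prove that nothing worse can happen.

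**Remark 1.2.** Definition 1.1 bears on a whole block of the future, while the coefficients of [7] involve one or two future values. We claim nothing under those coefficients alone, nor for long-memory Gaussian sequences.

## 2. A rank test for stochastic domination

Fix an integer $q\ge1$, and set
$$k_l=q\lceil 2^{l/2}\rceil,\qquad M_l=(l+1)2^{l/2}.$$
A *block of level $0$*, or *leaf*, is a set of $q$ consecutive integers. A block $I$ of level $l+1$ is the union of two blocks $I^-<I^+$ of level $l$, with exactly $k_l$ unused integers between them. A block of level $l$ has $2^l$ leaves. It fits in an interval of length $4q2^l$, because $\sum_{i\ge0} k_i2^{-i-1}\le3q$.

For a leaf $b$ and a block $I$ of level $l\ge1$, define
$$W_b(x,y)=\frac1q\sum_{i\in b}(\mathbf 1_{X_i\le x}-\mathbf 1_{Y_i\le y}),\qquad W_I=\max\big\{-M_l,\ \min\{W_{I^-}+W_{I^+},\,M_l\}\big\}.\tag{2.1}$$
As a function of the values at the leaves, $W_I$ is odd, nondecreasing in each variable, and $1$-Lipschitz for the $\ell^1$ norm. Let
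$$T_I=\sup_t W_I(t,t)+\inf_t W_I(t,t).$$

Choose an integer $j_*\in[0,\log_2n]$. For $j\ge0$, put
$$q=2^j,\qquad K_j=\big\lceil\log_2\big(8(1+|j-j_*|)^2/\delta\big)\big\rceil,\qquad m_j=\lfloor n/(2K_j)\rfloor .$$
Keep the indices $j$ such that $4q\le m_j$. Let $L_j$ be the largest $L$ with $4q2^L\le m_j$. For $0\le r<K_j$, let $I_{j,r}$ be the block of level $L_j$ that starts at $2rm_j+1$. The test is:
$$\text{reject }H_0\text{ if there is a }j\text{ such that }\ T_{I_{j,r}}>4\sqrt{m_j}\,2^{-j}\ \text{ for all }0\le r<K_j.\tag{2.2}$$
It depends only on the ordering of the $2n$ observations, and requires no variance estimate.

**Proposition 2.1.** *Let $a,B>0$. For $n\ge n_0(a,B,\delta)$ and every sequence in $\mathcal C(a,B)$, the test (2.2) has level at most $\delta$. It has power at least $1-\delta$ against an admissible $f$ in each of the following cases, where $C=C(a,B,\delta)$.*

1. *$j_*=0$ and*
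$$\pi-\frac12\ \ge\ C\times\begin{cases}n^{-1/2}&\text{if }a>1/3,\\ n^{-1/2}\log n\,(\log\log n)^2&\text{if }a=1/3,\\ n^{-2a/(1+a)}(\log\log n)^2&\text{if }a<1/3.\end{cases}$$
2. *$a<1/3$, $j_*=\lfloor(\log_2 n)/(1+a)\rfloor$ and $\pi-1/2\ge Cn^{-2a/(1+a)}$.*

*The same statements hold for adjacent samples, that is for $Y_i=f(X_{n+i})$, with $\pi=\mathbb P(X_0<f(X_0'))$.*

With $j_*=0$ the test uses neither $a$ nor $B$. It is therefore rate optimal for all $a>1/3$ at once, and loses at most $(\log\log n)^2$ when $a<1/3$. The adjacent design is that of [7, Subsection 5.2].

**Remark 2.1.** Blocks with gaps at every scale were used by Merlevède, Peligrad and Rio [13]. Recursive robust aggregation appears in the remedian of Rousseeuw and Bassett [14]. Calibration through the symmetry of a few nearly independent groups is in the spirit of Canay, Romano and Shaikh [3]. Our constants are chosen for the proofs, and not for small samples.

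## 3. Lower bounds

**Proposition 3.1.** *Let $a>0$. There is a sequence in $\mathcal C(a,4)$, with uniform marginal on $[0,1]$, with the following property. For all large $n$ there is an admissible homeomorphism $f$, equal to the identity outside $[0,1]$ and with slope at most $2$, such that:*

- *the laws of the observations under $f$ and under $H_0$ are at total variation distance at most $1/3$;*
- *$\pi-1/2$ is at least the lower bound stated in Theorem 1.1.*

Since $1/3<1-2\delta$, this proves the lower bounds of Theorem 1.1, even when the law of the sequence is known.

**Proposition 3.2.** *Let $a<1$. For each $n$ there are a sequence in $\mathcal C(a,2)$ and an admissible $f$ such that*
$$\pi-\tfrac12\sim\tfrac16\, n^{-a/(1+a)}\qquad\text{and}\qquad\liminf_{n\to\infty}\mathbb P(U_n<1/2)>1/3 .$$

Thus no test that rejects only when $U_n\ge1/2$ is rate optimal for $a<1$. This covers every studentized one-sided Mann–Whitney test with a nonnegative critical value.

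**Remark 3.1.** The monotonicity of $f$ is essential. Let $a<1$ and $w=\eta n^{-a/(1+a)}$. The chain of Subsection 4.4 visits $[0,w]$ within $n$ steps with probability at most $w+\eta^{1+1/a}$. For small $\eta$, the non-monotone function $f(x)=x+\mathbf 1_{x\le w}$ is therefore undetectable. Yet $\pi-1/2\ge w/2$, and $F-G=w$ on $[w,1]$.

## 4. Proofs

The letter $C$ denotes constants depending only on $(a,B,\delta)$. We write $\|\cdot\|$ for the supremum norm and $|E|$ for the Lebesgue measure of a set $E$. The classes $\mathcal C(a,B)$ decrease as $a$ increases, so in Subsections 4.1–4.3 we assume $a\le2/5$. We set
$$\varepsilon=q^{-a}.$$

Definition 1.1 can be iterated. Suppose that $I_r\subset t_r+[k,5k^2]$ with $t_r\ge\max I_{r-1}$. Draw each copy $X^*_{I_r}$ from its conditional law given $\mathcal F_{t_r}$ and $X_{I_r}$, using fresh randomness. The resulting vectors are independent, each is distributed as $X_{I_r}$, and
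$$\mathbb P\big(\operatorname{sep}(X_{I_r},X^*_{I_r})>\sqrt k\big)\le Bk^{-a}.\tag{4.1}$$
Applying a nondecreasing function to all coordinates does not increase $\operatorname{sep}$. In particular $(F(X_i))$ belongs to $\mathcal C(a,B)$, and it has uniform marginal.

### 4.1. Proof of Proposition 2.1

For a leaf $b$, let $F_b$ and $F_b'$ be the empirical distribution functions of $(F(X_i))_{i\in b}$ and $(F(X_i'))_{i\in b}$. For $h\ge0$ and $u\in[h,1]$, let $W_I^h(u)$ be the result of the recursion (2.1) started from the leaf values $F_b(u)-F_b'(u-h)$.

Almost surely, $\mathbf 1_{X_i\le x}=\mathbf 1_{F(X_i)\le F(x)}$ and $\mathbf 1_{Y_i\le y}\le\mathbf 1_{F(X'_i)\le G(y)}$ for all $x,y$. By monotonicity,
$$W_I(x,y)\ge W_I^h(F(x))\qquad\text{whenever }G(y)\le F(x)-h.\tag{4.2}$$

Two estimates carry the proof. The first shows that the noise grows like the square root of the number of leaves, although the dependence is long-range. The second shows that the truncations preserve the signal outside a set of measure $O(\varepsilon)$.

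**Proposition 4.1.** *For every $q$ and every block $I$ of level $L$, $\ \mathbb E\|W_I^0\|^2\le C2^L\varepsilon$.*

**Proposition 4.2.** *There is a constant $C_0\ge1$ with the following property. Let $I$ be a block of level $L$, let $H=2^Lh$, and assume that*
$$\max\{1,\ C_0\sqrt{2^L\varepsilon}\}\le H\le M_L/8.\tag{4.3}$$
*Then the random set $E_I=\{u\in[h,1]:W_I^h(u)-W_I^0(u)<H/4\}$ satisfies $\mathbb E|E_I|\le C\varepsilon$.*

We prove them in the next two subsections, and first deduce Proposition 2.1.

*Level.* Fix $j$. In either design, (4.1) with $k=m_j$ replaces the $K_j$ blocks of each sample by $2K_j$ independent blocks. Outside an event of probability $2K_jBm_j^{-a}$, each $W_{I_{j,r}}$ changes by at most $2\sqrt{m_j}/q$. So each $T_{I_{j,r}}$ changes by at most $4\sqrt{m_j}/q$.

Under $H_0$ the new variables $T^*_{I_{j,r}}$ are independent. They are also symmetric, since exchanging the two samples changes their sign. The level is therefore at most
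$$\sum_j\big(2^{-K_j}+2K_jBm_j^{-a}\big)\le\delta/2+o(1).$$

*Power at one scale.* Let $j_n=\lfloor(\log_2n)/(1+a)\rfloor$ and $j\le j_n$, and write $L=L_j$. For large $n$ this scale is used by the test, and
$$2^L>\frac{m_j}{8q}\ge\frac n{32K_jq}.$$
Hence $2^L\varepsilon\ge1/(32K_j)$ and $L\ge c\log n$.

Take $H=\lambda\sqrt{K_j2^L\varepsilon}$, where $\lambda$ is a large constant. Since $K_j=O(\log\log n)$, condition (4.3) holds for large $n$. Moreover $H/8>8\sqrt{m_j}/q$, because $m_j/q^2\le 8\cdot2^L\varepsilon$. Put
$$h_j=2^{-L}H\le CK_j\sqrt{2^{j(1-a)}/n},\qquad w_j=\lambda K_j2^{-aj}.$$

Apply Propositions 4.1 and 4.2 to the independent blocks. If $\lambda$ is large, Markov's inequality shows that with probability at least $1-\delta/2$ all the $K_j$ blocks $I=I_{j,r}$ satisfy
$$\|W_I^0\|\le H/16\qquad\text{and}\qquad|E_I|\le w_j.$$

Let $\Delta=F-G$, and suppose that $\{\Delta>h_j\}$ has $F$-measure larger than $w_j$. Each of these blocks then has a point $t$ with $\Delta(t)>h_j$ and $F(t)\notin E_I$. Use (4.2) with $h=h_j$ at this point, and with $h=0$ for the infimum. This gives
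$$T_I^*\ge H/4-2\|W_I^0\|\ge H/8>8\sqrt{m_j}/q.$$
After accounting for the coupling, the test rejects with probability at least $1-\delta$.

*Summing over the scales.* It remains to bound $\pi$ when $\{\Delta>h_j\}$ has $F$-measure at most $w_j$ for every $j\le j_n$.

For $s\le t$ we have $\Delta(s)\ge\Delta(t)-(F(t)-F(s))$, and also $\Delta(t)\le F(t)$. So $\{\Delta>h_{j_n}\}$ has $F$-measure at least $\sup\Delta-h_{j_n}$, which gives $\sup\Delta\le h_{j_n}+w_{j_n}$. If $h_0<\Delta(t)\le h_{j_n}$, then $h_j<\Delta(t)\le h_{j+1}$ for some $j<j_n$. Consequently
$$\int\Delta\,dF\le h_0+\sum_{j<j_n}h_{j+1}w_j+(h_{j_n}+w_{j_n})w_{j_n}.\tag{4.4}$$
Since $n\le2^{(j_n+1)(1+a)}$, we obtain
$$\pi-\frac12\le\frac C{\sqrt n}\sum_{j=0}^{j_n}K_j^2\,2^{j(1-3a)/2}.$$

If $a>1/3$ and $j_*=0$, the sum is bounded. If $a<1/3$ and $j_*=j_n$, it is $O(2^{j_n(1-3a)/2})$, and the bound is $Cn^{-2a/(1+a)}$. The other two cases follow from $K_j=O(\log\log n)$. ∎

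### 4.2. Proof of Proposition 4.1

We may assume that the marginal is uniform.

*Step 1: an entropy bound.* Let $g_1,\dots,g_N$ be right-continuous functions on $[0,1]$, with $g_b(0)=0$, $\|g_b\|\le1$, and total variation at most $2$. Put
$$A=\sum_b\|g_b\|^{3/2},\qquad d(s,t)^2=\sum_b(g_b(s)-g_b(t))^2 .$$
We claim that, for $\eta\in(0,1]$, the interval $[0,1]$ is covered by at most $65\eta^{-4}$ sets of $d$-diameter at most $\eta\sqrt A$.

Indeed, the terms with $\|g_b\|^{1/2}\le\eta^2/8$ contribute at most $\eta^2A/2$ to $d^2$. The others contribute at most $\mu((s,t])$, where $\mu$ is the sum of their measures $2\|g_b\|\,|dg_b|$. The mass of $\mu$ is at most $32A/\eta^2$. So it suffices to partition $[0,1]$ according to the integer part of $2\mu([0,t])/(\eta^2A)$.

We use Dudley's inequality [16, Theorem 2.2.4] in the following form. Let $(Z_u)$ be a separable process with $\mathbb Ee^{z(Z_u-Z_v)}\le e^{z^2d(u,v)^2/2}$ for all real $z$. Suppose that, for each $\eta\in(0,1]$, its index set is covered by $C\eta^{-4}$ sets of diameter $\eta R$. Then, for $\tau\ge0$ and $Q\ge1$,
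$$\mathbb E\sup_{d(u,v)\le\tau}|Z_u-Z_v|^2\le C(\tau^2+R^2Q^{-2})\log(1+Q).\tag{4.5}$$
This is obtained by computing the entropy integral up to $\max\{\tau,R/Q\}$.

In particular, let the $g_b$ be independent centered random functions of the above kind. Symmetrization and (4.5), with $Q=1$ and $\tau=2\sqrt A$, give
$$\mathbb E\Big\|\sum_b g_b\Big\|^2\le C\sum_b\mathbb E\|g_b\|^{3/2}.\tag{4.6}$$

*Step 2: one leaf.* Let $D_q=\sup_u|q^{-1}\sum_{i=1}^q\mathbf 1_{X_i\le u}-u|$. We prove that
$$\mathbb E D_q^{3/2}\le Cq^{-a}.\tag{4.7}$$

Set $B_q=\max_{r\le q}r^a\,\mathbb ED_r^{3/2}$, and fix $\kappa\ge2$. For $\kappa/q\le x\le1$, cut $\{1,\dots,q\}$ into intervals of length $r=\lfloor qx/\kappa\rfloor$. The incomplete last interval contributes at most $x/2$ to $D_q$.

Apply (4.1) with $k=r$, separately to the odd and to the even intervals. The expected total error is at most $Br^{-a}+r^{-1/2}\le Cr^{-a}$. Bound the two independent sums by (4.6). Markov's inequality yields
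$$\mathbb P(D_q>x)\le\frac{Cr^{-a}}x+\frac{Cr\,B_qr^{-a}}{qx^2}\le C(\kappa^a+B_q\kappa^{a-1})\,q^{-a}x^{-1-a}.$$
The last bound is trivially true for $x<\kappa/q$ too.

Integrating against $x^{1/2}dx$ on $[0,1]$, which is possible since $a<1/2$, we get $B_q\le C(\kappa^a+B_q\kappa^{a-1})$. Here $C$ does not depend on $\kappa$, so a large $\kappa$ proves (4.7).

*Step 3: one coupling.* Let $J$ be a block of level $l+1$. Then $J^+\subset\max J^-+[k_l,5k_l^2]$. Replace the data of both sequences on $J^+$ by copies independent of the data on $J^-$, and mark the resulting quantities by a star. Since $|W^0_{J^+}|\le M_l$,
$$\mathbb E\|W^0_{J^+}-W^{0*}_{J^+}\|\le\frac{2\sqrt{k_l}}q+4BM_lk_l^{-a}\le Ce_l,\qquad\text{where } e_l=\varepsilon M_l2^{-al/2}.\tag{4.8}$$
It follows that
$$\mathbb E\|W^0_J-W_J^{0*}\|^2\le CM_le_l.\tag{4.9}$$

*Step 4: restoring the dependence level by level.* For $0\le l\le L$, let $Z^{(l)}$ be the function $W_I^0$ computed when the sub-blocks of level $l$ are made independent, each keeping its own law. Thus $Z^{(L)}=W_I^0$.

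To couple $Z^{(l+1)}$ with $Z^{(l)}$, carry out Step 3 independently on each sub-block $J$ of level $l+1$. Then multiply both $W_J^0$ and $W_J^{0*}$ by a random sign $\sigma_J$, the signs being independent of each other and of the data. The law of each of these two functions is unchanged, because exchanging the samples changes their sign.

Condition on everything but the signs. Use two copies of $[0,1]$ as index set. Put $x_J(u)=W_J^0(u)$ on the first copy, and $x_J(u)=W_J^{0*}(u)$ on the second. Let $Z_u$ be the output at $I$ of the recursion started from the values $\sigma_Jx_J(u)$. On the two copies, $Z$ equals $Z^{(l+1)}$ and $Z^{(l)}$ respectively.

Fix two indices $u,v$. At any node, the difference $\zeta$ of the two outputs is a symmetric random variable. It satisfies $|\zeta|\le|\zeta^-+\zeta^+|$, where $\zeta^\pm$ are the independent differences at the two children. Hence
$$\mathbb Ee^{z\zeta}=\mathbb E\cosh(z\zeta)\le\mathbb E\cosh\big(z(\zeta^-+\zeta^+)\big)=\mathbb Ee^{z\zeta^-}\,\mathbb Ee^{z\zeta^+}.$$
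By induction, $Z$ has sub-Gaussian increments for the pseudo-distance given by $d(u,v)^2=\sum_J(x_J(u)-x_J(v))^2$.

On each copy of $[0,1]$, the Lipschitz property and the Cauchy–Schwarz inequality bound $d^2$ by $2^{l+1}$ times the analogous sum over the leaves. By Step 1, (4.5) applies with
$$R^2=2^{l+1}\sum_b\big(\|W_b^0\|^{3/2}+\|W_b^{0*}\|^{3/2}\big).$$
The two copies of the same point are at distance at most $\tau$, where $\tau^2=\sum_J\|W_J^0-W_J^{0*}\|^2$.

By (4.7), $\mathbb ER^2\le C2^{l+L}\varepsilon$. By (4.9), $\mathbb E\tau^2\le C2^L\varepsilon(l+1)^22^{-al/2}$. Taking $Q=2^l$ in (4.5) and removing the conditioning, we find
$$\mathbb E\|Z^{(l+1)}-Z^{(l)}\|^2\le C2^L\varepsilon\,(l+1)^3\,2^{-al/2}.$$

The same argument, with signs on the leaves and $Q=1$, gives $\mathbb E\|Z^{(0)}\|^2\le C2^L\varepsilon$. The square roots of the factors $(l+1)^32^{-al/2}$ are summable, so Minkowski's inequality completes the proof. ∎

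### 4.3. Proof of Proposition 4.2

Again the marginal is uniform. All integrals are over $u\in[h,1]$. For a leaf $b$ and a block $J$ of level $l\ge1$, put
$$\Lambda_b(u)=F'_b(u)-F'_b(u-h),\qquad\Lambda_J=\min\{\Lambda_{J^-}+\Lambda_{J^+},\,M_l/2\},\qquad\Sigma_J=\sum_{b\subset J}\Lambda_b .$$
Then
$$0\le\Lambda_J\le\Sigma_J,\qquad\mathbb E\Sigma_J(u)=2^lh,\qquad\int\Sigma_J\le2^lh.$$
For $l\le L$ one has $M_L2^{-L}\le2M_l2^{-l}$. So (4.3) implies $2^lh\le M_l/4$.

*Step 1: the loss caused by the noise.* Call a block $J$ of level $l\ge1$ *bad* if $\|W^0_{J^-}+W^0_{J^+}\|>M_l/2$. By Proposition 4.1, this has probability at most $C\varepsilon(l+1)^{-2}$.

Let $\Gamma_J=W_J^h-W_J^0\ge0$. Let $R_J$ be the sum of the $\Sigma_{J'}$ over the bad sub-blocks $J'$ of $J$, including $J$ itself. We claim that
$$\Gamma_J\ge\Lambda_J-R_J.$$
For a leaf this is an equality. If $J$ is bad, the right-hand side is nonpositive. Otherwise $\Gamma_J\ge\min\{\Gamma_{J^-}+\Gamma_{J^+},M_l/2\}$, and the claim follows by induction.

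Now $\mathbb E\int R_I\le CH\varepsilon\sum_l(l+1)^{-2}$, so that $\mathbb E|\{R_I>H/4\}|\le C\varepsilon$. It remains to prove that
$$\mathbb E|\{\Lambda_I<H/2\}|\le C\varepsilon.\tag{4.10}$$

*Step 2: variances.* For $J$ of level $l$, let $v_l(u)=\operatorname{Var}\Lambda_J(u)$ and $V_l=\int v_l$. By (4.7), $v_0(u)\le C\varepsilon$.

To bound $V_0$, write $\chi_i=\mathbf 1_{u-h<X'_i\le u}$, so that $\int\chi_i\le h$. For $S\subset[r,2r)$, Definition 1.1 with $k=r$ gives
$$\int\Big|\operatorname{Cov}\Big(\chi_0,\sum_{i\in S}\chi_i\Big)\Big|\le h\,\mathbb E\Big\|\sum_{i\in S}(\chi_i-\chi_i^*)\Big\|\le Chr^{1-a}.$$
Summing over dyadic $r\le q$ yields $V_0\le Ch\varepsilon$.

For $J$ of level $l+1$, use the coupling of (4.8). It gives
$$\operatorname{Cov}(\Lambda_{J^-},\Lambda_{J^+})=\mathbb E\big[\Lambda_{J^-}(\Lambda_{J^+}-\Lambda^*_{J^+})\big],\qquad\mathbb E\|\Lambda_{J^+}-\Lambda_{J^+}^*\|\le Ce_l .$$
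Truncation does not increase a variance. Since $\Lambda_{J^-}\le M_l$ and $\int\Lambda_{J^-}\le2^lh$, we get
$$v_{l+1}(u)\le2v_l(u)+CM_le_l,\qquad V_{l+1}\le2V_l+C2^lh\,e_l.$$
As $e_l=\varepsilon(l+1)2^{l(1-a)/2}$, these recursions give
$$v_l(u)\le C2^l\varepsilon,\qquad V_l\le C2^lh\,e_l.\tag{4.11}$$

*Step 3: the mean.* The difference $\Sigma_I-\Lambda_I$ is the sum of the quantities $(\Lambda_{J^-}+\Lambda_{J^+}-M_l/2)_+$ over all sub-blocks $J$ of level $l\ge1$. The mean of $\Lambda_{J^-}+\Lambda_{J^+}$ is at most $M_l/4$. The inequality $(y-c)_+\le y^2/(4c)$ then bounds the expectation of each such quantity by $4v_{l-1}(u)/M_l$. By (4.11),
$$\int(H-\mathbb E\Lambda_I)\le\sum_{l=1}^L2^{L-l}\,\frac{4V_{l-1}}{M_l}\le CH\varepsilon\sum_{l\ge1}2^{-al/2}\le CH\varepsilon .$$
The integrand is nonnegative. Hence $\mathbb E\Lambda_I(u)\ge7H/8$ outside a deterministic set $E_0$ with $|E_0|\le C\varepsilon$.

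*Step 4: concentration.* Put $\bar\Lambda_J=\min\{\Lambda_J,2H\}$. If $C_0$ is large, then (4.3) and (4.11) give
$$\mathbb E(\Lambda_I-\bar\Lambda_I)(u)\le\frac{v_L(u)}{4H}\le\frac H8.$$
So $\mathbb E\bar\Lambda_I(u)\ge3H/4$ for $u\notin E_0$.

The variables $\bar\Lambda_J$ obey the same recursion as the $\Lambda_J$, with $\min\{M_l/2,2H\}$ in place of $M_l/2$. The bound on $V_{l+1}$ in Step 2 therefore holds for them with $\sqrt{k_l}/q+Hk_l^{-a}$ in place of $e_l$. Summing over $l$,
$$\int\operatorname{Var}\bar\Lambda_I\le CH\big(\varepsilon+2^{L/4}q^{-1/2}+H\varepsilon\big)\le CH^2\varepsilon .$$
For the last inequality we used $H\ge1$, $H\ge(2^L\varepsilon)^{1/4}$, and $q^{-1/2}\le\varepsilon^{5/4}$, which holds since $a\le2/5$.

Chebyshev's inequality, integrated over $u\notin E_0$, proves (4.10). ∎

### 4.4. Proof of Proposition 3.1

For $a>1/3$, take an i.i.d. uniform sequence and $f=G^{-1}$, where $G(u)=u-\eta n^{-1/2}\min\{u,1-u\}$ on $[0,1]$. The Kullback divergence between the two laws is at most $\eta^2$, and $\pi-1/2=\eta n^{-1/2}/4$. Pinsker's inequality gives the result for small $\eta$.

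*The chain.* For $a\le1$ we use a Markov chain of Doukhan, Massart and Rio [10]. Let $p(x)=x^{1/a}$ on $[0,1]$ and $\bar p=\int p$. From $x$, the chain stays in place with probability $1-p(x)$. Otherwise it jumps to a point with density $p/\bar p$. The uniform law is invariant.

Let us check the mixing rate. The transition operator $Pg=(1-p)g+p\langle p,g\rangle/\bar p$ is self-adjoint and positive semidefinite on $L^2[0,1]$, and $P1=1$. So $\langle p,P^ip\rangle\ge\bar p^{\,2}$ for all $i\ge0$. This means that, after a jump, a jump at any prescribed later time has probability at least $\bar p$.

Let $m=\lceil k/2\rceil$. Decomposing according to the last jump in $[m,k]$, we get
$$P^k(x,dy)\ge\big(1-(1-p(x))^m\big)\big(1-(1-p(y))^m\big)\,dy.$$
Hence $\beta(k)\le2\int(1-p)^m\le2\Gamma(1+a)m^{-a}\le4k^{-a}$.

*The alternative.* Let $a\le1/3$. Consider the indices $i\ge1$ for which $x_i=2^{-i}$ satisfies $nx_i^{1+1/a}\ge1$. For $\eta\le1/2$, set
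$$s_n=\sum_ix_i^{3-1/a},\qquad d_i=\frac{\eta\,x_i^{1-1/a}}{\sqrt{ns_n}}\le\eta,\qquad G(u)=u-\sum_id_i\varphi_i(u),$$
where $\varphi_i(u)$ is the distance from $u$ to the complement of $[x_i/2,x_i]$. Then $f=G^{-1}$ is admissible with slope at most $2$, and
$$\pi-\frac12=\frac1{16}\sum_id_ix_i^2=\frac\eta{16}\sqrt{\frac{s_n}n}.$$
This is of order $\eta\sqrt{(\log n)/n}$ if $a=1/3$, and of order $\eta\,n^{-2a/(1+a)}$ if $a<1/3$.

The sequence $(Y_i)$ is a chain of the same type. Its initial density is $G'$, its jump probability is $p\circ G$, and its jump density is $(p\circ G)G'/\bar p$. Compared with $H_0$, these three functions are multiplied by $1+O(d_i)$ on $[x_i/2,x_i]$, where $p\le1/2$. They are unchanged elsewhere.

Use the chain rule for the Kullback divergence, and bound each term by the corresponding $\chi^2$ divergence. The total is at most
$$C\sum_id_i^2x_i+Cn\sum_id_i^2x_i^{1+1/a}\le C\eta^2.$$
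For small $\eta$, Pinsker's inequality concludes. ∎

### 4.5. Proof of Proposition 3.2

Let $q=\lfloor n^{1/(1+a)}\rfloor$. Mark the integers independently with probability $1/n$, and call $i$ *covered* if $(i-q,i]$ contains a mark. Let $X_i=V_i-\mathbf 1_{i\text{ covered}}$, where the $V_i$ are i.i.d. uniform on $[0,1]$ and independent of the marks.

Resampling the marks at nonpositive times leaves $(X_i)_{i\ge k}$ unchanged if $k\ge q$. If $k<q$, it changes this sequence with probability at most $2q/n\le2k^{-a}$. So the sequence belongs to $\mathcal C(a,2)$.

Take $f(x)=x+(q/n)\,x(1-x)\mathbf 1_{0\le x\le1}$, so that $\pi-1/2\sim q/(6n)$. Let $N_X$ and $N_Y$ be the numbers of covered indices in the two samples. Given the marks, $U_n$ has variance $O(1/n)=o(q^2/n^2)$, and its mean is at most
$$\frac12+\frac{N_X-N_Y}{2n}+\frac q{6n}.$$
The pair $(N_X,N_Y)/q$ converges in law to a pair $(P_1,P_2)$ of independent Poisson variables with mean $1$. Therefore
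$$\liminf_{n\to\infty}\mathbb P(U_n<1/2)\ge\mathbb P(P_2>P_1)=\frac12\Big(1-e^{-2}\sum_{i\ge0}(i!)^{-2}\Big)>\frac13.\qquad∎$$

## 5. Further results

### 5.1. Estimating the transformation

In this subsection the two samples are independent, and $f$ is any strictly increasing function. We no longer require $f\ge\mathrm{Id}$. Then $G\circ f=F$, so $f$ is the quantile–quantile curve of the two marginals. We measure the error of an estimator by
$$\ell(\hat f,f)=\int|G(\hat f(x))-G(f(x))|\,dF(x).$$

**Theorem 5.1.** *Let $a>0$ with $a\ne1/3$, let $B\ge4$, and put $r_n=\max\{n^{-1/2},n^{-2a/(1+a)}\}$. For large $n$ there is an estimator $\hat f$, depending on $(a,B,\delta)$, such that*
$$\mathbb P\big(\ell(\hat f,f)\le Cr_n\big)\ge1-\delta$$
*for every sequence in $\mathcal C(a,B)$ and every strictly increasing $f$. No estimator has this property if $C$ is replaced by a small enough constant.*

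*Proof.* For the upper bound, replace $a$ by $\min\{a,2/5\}$. Take $j_*=0$ if $a>1/3$, and $j_*=j_n$ otherwise. For $j\le j_n$ and $q=2^j$, let $L_j$ now be the largest $L$ with $4q2^L\le n$. Let $I_j$ be the block of level $L_j$ that starts at $1$. For a large constant $\lambda$, put
$$\lambda_j=\lambda(1+|j-j_*|)^{3/4},\qquad z_j=\lambda_j\sqrt{2^{L_j-aj}},$$
and define, with values in $[-\infty,\infty)$,
$$\hat f(x)=\inf\{y:\ W_{I_j}(x,y)\le z_j\text{ for all }j\le j_n\}.$$
This function is nondecreasing.

For large $n$, condition (4.3) holds with $H=9z_j$. Set $h_j=9z_j2^{-L_j}$ and $w_j=\lambda_j^22^{-aj}$. The sum $\sum_j\lambda_j^{-2}$ is small. So by Propositions 4.1 and 4.2, with probability at least $1-\delta$,
$$\|W^0_{I_j}\|\le z_j\quad\text{and}\quad|E_{I_j}|\le w_j\qquad\text{for all }j\le j_n.$$

Work on this event. Since $W_{I_j}(x,f(x))=W^0_{I_j}(F(x))$, we have $\hat f\le f$. If $F(x)\in[h_j,1]\setminus E_{I_j}$ and $G(y)\le F(x)-h_j$, then (4.2) gives $W_{I_j}(x,y)\ge9z_j/4-z_j>z_j$.

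Hence the nonnegative function $\Delta=F-G\circ\hat f$ exceeds $h_j$ on a set of $F$-measure at most $w_j$. The proof of (4.4) applies to it, because $G\circ\hat f$ is nonnegative and nondecreasing. We obtain
$$\ell(\hat f,f)\le\frac C{\sqrt n}\sum_{j\le j_n}\lambda_j^4\,2^{j(1-3a)/2}\le Cr_n.$$

For the lower bound, take the sequence and the function $f$ of Proposition 3.1. Let $\tilde f$ be any estimator, truncated to $[0,1]$. Its loss is $\int_0^1|\tilde f-\mathrm{Id}|$ under $H_0$, and at least $\frac12\int_0^1|\tilde f-f|$ under $f$. Also $\int_0^1(f-\mathrm{Id})=\pi-1/2$. A loss below $(\pi-1/2)/4$, with probability $1-\delta$ in both cases, would give a test with both errors at most $\delta$. This contradicts Proposition 3.1. ∎

### 5.2. Intermittent maps

For $\gamma\in(0,1)$, let $\theta$ be the map of Liverani, Saussol and Vaienti [11]. It is defined by $\theta(x)=x(1+2^\gamma x^\gamma)$ on $[0,1/2)$ and $\theta(x)=2x-1$ on $[1/2,1]$. We use three known facts.

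- Its absolutely continuous invariant probability $\nu$ has a density $h_\gamma$ that is continuous and nonincreasing on $(0,1]$, with $x^\gamma h_\gamma(x)$ bounded above and below (see [11] and [5, Section 1]).
- A stationary orbit read backwards is a Markov chain $(\xi_i)$ with $\theta(\xi_{i+1})=\xi_i$.
- This chain satisfies $\alpha(k):=\sup_x\mathbb E|\mathbb P(\xi_k\le x\mid\mathcal F_0)-F(x)|\le Ck^{-(1-\gamma)/\gamma}$ (see [6]).

The normal limit of [7] holds for $\gamma<1/2$. For the testing problem, the critical parameter is $3/4$.

**Proposition 5.2.**

1. *For every $0<a<\min\{1,(1-\gamma)/\gamma\}$, the chain $(\xi_i)$ belongs to $\mathcal C(a,B)$ for some $B$. In particular, let $\gamma<3/4$, and apply the test (2.2) with $j_*=0$ to two independent stationary orbits read backwards, the second one transformed by $f$. For large $n$ it has level at most $\delta$, and power at least $1-\delta$ against every admissible $f$ with $\pi\ge1/2+C_{\gamma,\delta}\,n^{-1/2}$.*
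2. *For large $n$, no test based on these two orbits has both errors at most $\delta$ against all admissible $f$ with $\pi\ge1/2+c_\gamma n^{-2(1-\gamma)}$. So the rate $n^{-1/2}$ is impossible for $\gamma>3/4$.*

*Proof of Item 1.* Constants may now depend on $\gamma$, and it suffices to consider large $k$. Let $g_0,g_1$ be the inverse branches of $\theta$. They are increasing and concave, with Lipschitz constants $1$ and $1/2$. With $s_i=\mathbf 1_{\xi_i\ge1/2}$ we have $\xi_i=g_{s_i}(\xi_{i-1})$. For a word $w$, let $g_w$ be the corresponding composition of branches.

We first couple the symbols. Let $m=\lfloor k/2\rfloor$. Given $\xi_m=x$, the word $(s_i)_{m<i\le5k^2}$ equals $w$ with probability
$$P_x(w)=h_\gamma(g_w(x))\,g_w'(x)/h_\gamma(x).$$
The numerators are nonincreasing in $x$, and their sum is $h_\gamma$. Hence, as measures in $x$, $\sum_w|dP_x(w)|\le2|d\log h_\gamma|$. The measure on the right gives bounded mass to each interval $[2^{-i-1},2^{-i}]$.

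By integration by parts, the $\beta$-coefficient between this word and $\mathcal F_0$ is at most
$$\int_0^1\min\{\alpha(m),2F(x)\}\,|d\log h_\gamma|(x)\le Cm^{-(1-\gamma)/\gamma}\log m\le Ck^{-a}.$$
Apply Berbee's lemma to the word. Then complete the new word into a trajectory $\xi^*$, using fresh randomness. We obtain a copy independent of $\mathcal F_0$, which has the same word except with probability $Ck^{-a}$.

By Chebyshev's inequality, at least $ck$ of the symbols $s_{m+1},\dots,s_k$ equal $1$, except with probability $Ck^{-1}(1+\sum_{i\le k}\alpha(i))\le Ck^{-a}$. Outside these two events, $|\xi_i-\xi_i^*|\le2^{-ck}$ for $k\le i\le5k^2$. Then $\operatorname{sep}\le1$, unless two of these $\xi_i$ are within $2^{1-ck}$ of each other.

We have $\nu(A)\le C|A|^{1-\gamma}$. So the probability of such a close pair is exponentially small, once we know that
$$|\{x:|\theta^r(x)-x|\le\eta^3\}|\le9\eta\qquad\text{for all }r\ge1\text{ and }\eta\le1/2.\tag{5.1}$$

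To prove (5.1), discard the points $x<\eta$ and write $x=g_w(y)$, with $w$ of length $r$. On the interval $\{g_w\ge\eta\}$ we have $g_w'\le1/(1+\eta)$, so $y-g_w(y)$ has derivative at least $\eta/2$. The relevant $y$ therefore form an interval of length at most $4\eta^2$, contained in $[\eta/2,1]$. On this interval, concavity gives $g_w'\le2|g_w([0,1])|/\eta$. Summing over $w$ proves (5.1).

The statement on the test follows from Proposition 2.1, since $(1-\gamma)/\gamma>1/3$ when $\gamma<3/4$.

*Proof of Item 2.* Let $x_n=\eta/n$ and $f(x)=\max\{x,x_n\}$. Then
$$\pi-1/2=F(x_n)^2/2\ge c(\eta/n)^{2(1-\gamma)}.$$
An orbit that does not start in $[0,x_n]$ can enter this interval only from $[1/2,(1+x_n)/2]$. So $f$ changes the second sample with probability at most $F(x_n)+C\eta$. This is less than $1/3$ for small $\eta$ and large $n$. ∎

## References

[1] S. Bai, M. S. Taqqu and T. Zhang, A unified approach to self-normalized block sampling. *Stochastic Process. Appl.* 126 (2016).

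[2] H. Berbee, *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112, Amsterdam (1979).

[3] I. Canay, J. Romano and A. Shaikh, Randomization tests under an approximate symmetry assumption. *Econometrica* 85 (2017).

[4] N. Deb and D. Mukherjee, Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978 (2024).

[5] J. Dedecker, H. Dehling and M. S. Taqqu, Weak convergence of the empirical process of intermittent maps in $\mathbb L^2$ under long-range dependence. *Stoch. Dyn.* 15 (2015).

[6] J. Dedecker, S. Gouëzel and F. Merlevède, Some almost sure results for unbounded functions of intermittent maps and their associated Markov chains. *Ann. Inst. H. Poincaré Probab. Statist.* 46 (2010).

[7] J. Dedecker and G. Saulière, The Mann–Whitney U-statistic for $\alpha$-dependent sequences. arXiv:1611.06828 (2016).

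[8] H. Dehling, A. Rooch and M. Wendler, Two-sample U-statistic processes for long-range dependent data. *Statistics* 51 (2017).

[9] K. Doksum, Empirical probability plots and statistical inference for nonlinear models in the two-sample case. *Ann. Statist.* 2 (1974).

[10] P. Doukhan, P. Massart and E. Rio, The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30 (1994).

[11] C. Liverani, B. Saussol and S. Vaienti, A probabilistic approach to intermittency. *Ergodic Theory Dynam. Systems* 19 (1999).

[12] A. Lovas and M. Tukora, Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974 (2026).

[13] F. Merlevède, M. Peligrad and E. Rio, Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V*, IMS Collections 5 (2009).

[14] P. Rousseeuw and G. Bassett, The remedian: a robust averaging method for large data sets. *J. Amer. Statist. Assoc.* 85 (1990).

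[15] R. Serfling, The Wilcoxon two-sample statistic on strongly mixing processes. *Ann. Math. Statist.* 39 (1968).

[16] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*. Springer (1996).
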